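# Network Approximation with Fixed Knots as a Fourier Restriction Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-layer networks with prescribed inner parameters (knots) on the unit ball of $\mathbf R^d$, $d\ge2$. The activation is of class $C^{m+s}$, $m\ge1$, and the target is a superposition of neurons with a square integrable density. The estimates of Burger, Engl and Neubauer give the order $m$ in the fill distance of a grid of knots. We show that in $W^{s,q}$, $2\le q\le\infty$, the best order valid for all such activations and all knots is exactly
$$m+\min\Big\{\frac{d-1}{2}\Big(\frac12+\frac1q\Big),\ \frac dq\Big\}.$$

The lower bound comes from an explicit monotone sigmoid. It holds, up to a logarithmic factor, for all networks with biases on a dyadic grid, whatever their directions and outer weights. We also give lower bounds for densities in $L^p$, $p>2$. Their exponents are sharp in the plane, and matching upper bounds in dimension $d$ would imply Stein's restriction conjecture in that dimension.

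**Keywords:** neural networks, fill distance, lower bounds, source conditions, Fourier restriction.

**AMS Subject Classification:** 41A25, 41A30, 42B10, 65J20.

**Short Title:** Fixed Knots and Fourier Restriction.

## 1 Introduction

Let $\Omega$ be the unit ball and $S$ the unit sphere of $\mathbf R^d$, $d\ge2$. We are concerned with networks
$$f_n(x)=\sum_{j=1}^n c_j\,\sigma(a_j\cdot x-b_j), \tag{1.1}$$
whose *knots* $t_j=(a_j,b_j)$ are fixed in advance in $P=S\times(-2,2)$. Their fill distance is $\Delta_n=\sup_{t\in P}\min_j|t-t_j|$. The function to be approximated satisfies the source condition
$$f(x)=(T_\sigma h)(x):=\int_P\sigma(a\cdot x-b)\,h(a,b)\,da\,db,\qquad h\in L^p(P). \tag{1.2}$$
Throughout, $m\ge1$ and $s\ge0$ are integers, $r=m+s$, $\sigma\in C^r(\mathbf R)$, and $2\le p,q\le\infty$.

Burger and Engl [1] interpreted network training as least-squares collocation (cf. [8]). This gave them error estimates that need only the smoothness of the activation and do not require optimized knots. For (1.1), (1.2) with $p=2$, the resulting rate in $H^s(\Omega)$ is $O(n^{-m/d})$, which is $O(\Delta_n^m)$ on a regular grid (cf. [1, Theorem 3.6 and Example 3.7] and [2]). They obtain uniform estimates by Sobolev embedding. We ask how far such estimates can be improved under the same assumptions.

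### 1.1 The Optimal Exponent

With $p'$ the conjugate exponent of $p$, put
$$\gamma(p,q)=\min\Big\{\frac{d-1}2,\ \frac{d-1}{2}\Big(\frac1{p'}+\frac1q\Big),\ \frac dq\Big\},\qquad q_*=\frac{2(d+1)}{d-1}. \tag{1.3}$$
For $p=2$ we prove the rate $\Delta_n^{m+\gamma(2,q)}$ in $W^{s,q}(\Omega)$, for every $\sigma\in C^r$ and arbitrary knots (Theorem 3.2). Our main result, Theorem 4.4, is an example showing that no exponent larger than $m+\gamma(p,q)$ can hold in this generality.

For $p=2$, the order $m$ can therefore be raised by exactly $(d-1)/2$ in $H^s(\Omega)$, and not at all in $C^s(\overline\Omega)$. In between, the obstruction changes its nature at the Stein–Tomas exponent $q_*$.

### 1.2 Earlier Work

A gain of $(d-1)/2$ in $L^2$ appears in the work of Petrushev [11], for product sets of knots and univariate spaces satisfying a Jackson inequality. See [5] for a recent extension to analytic activations. Smoothness of $\sigma$ alone does not provide such an inequality.

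For powers of the ReLU, sharp $L^2$ estimates for quasi-uniform knots are given in [6, 7], and $L^p$ densities are studied in [4]. For optimized knots, Siegel and Xu [12] obtain $O(n^{-1/2-m/d})$ when $q<\infty$. To our knowledge, the optimal exponent for prescribed knots and a general finitely smooth ridge activation has not been related to Fourier restriction before.

Our upper bounds use the Stein–Tomas theorem [14, 15] and the planar argument of Fefferman, Stein and Zygmund [3, 16]. The geometry of the lower bounds is also classical: a focus, a spherical wave, and Knapp's beam (cf. [13, 14]). The difficulty is that the $c_j$ are unrestricted, so a test functional has to annihilate the network space exactly. In this respect our functionals resemble the ghosts of tomography (cf. [9]).

Section 2 contains the Fourier estimates, and Section 3 turns them into convergence rates. The lower bounds are proved in Section 4. Section 5 gives a consequence for noisy data.

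## 2 Network Approximation and Fourier Restriction

We write $\hat\nu(\zeta)=\int\nu(x)e^{-i\zeta\cdot x}dx$ and $\langle\xi\rangle=1+|\xi|$. Constants $c,C>0$ depend only on $d$ and the exponents involved. The transpose of $T_\psi$ is
$$(F_\psi\nu)(a,b)=\int\psi(a\cdot x-b)\,\nu(x)\,dx ,$$
and its Fourier transform with respect to $b$ is
$$\widehat{F_\psi\nu}(a,\xi)=\hat\psi(-\xi)\,\hat\nu(\xi a). \tag{2.1}$$
Let $\|\cdot\|_{p',2}$ be the norm of $L^{p'}(S;L^2(\mathbf R))$. Since $p'\le2$, it dominates the norm of $L^{p'}(P)$ up to a constant. We say that $\psi\in L^2(\mathbf R)$ *has frequency* $\lambda$ if $\hat\psi$ is supported in $\{\lambda\le|\xi|\le2\lambda\}$.

**Definition 2.1.** A triple $(p,q,\gamma)$ with $0\le\gamma\le\frac{d-1}2$ is *admissible* if
$$\|F_\psi\nu\|_{p',2}\le C\lambda^{-\gamma}\|\psi\|_{2}\|\nu\|_{q'} \tag{2.2}$$
for all $\lambda\ge1$, all $\psi$ of frequency $\lambda$, and all $\nu\in L^{q'}(\Omega)$.

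Admissibility is preserved when $p$ is increased or $q$ is decreased. By the Riesz–Thorin theorem for Hilbert space valued functions, it is also preserved under convex combinations of $(1/p,1/q,\gamma)$.

**Lemma 2.2.** *The triple $(2,q,\gamma(2,q))$ is admissible for $2\le q\le\infty$.*

*Proof.* By (2.1) and Plancherel's theorem it suffices to show
$$\|\hat\nu(\xi\,\cdot)\|_{L^2(S)}\le C|\xi|^{-\gamma(2,q)}\|\nu\|_{q'} .$$
By interpolation, only $q=2,q_*,\infty$ need to be considered. The case $q=\infty$ is trivial. The Stein–Tomas theorem [14, Chapter IX] states that $\|\hat\nu\|_{L^2(S)}\le C\|\nu\|_{L^{q_*'}(\mathbf R^d)}$, and dilation produces the factor $|\xi|^{-d/q_*}$.

For $q=2$, write $\zeta=(\zeta_1,\zeta')$. The Cauchy–Schwarz inequality in $x_1$ and Plancherel's theorem in $x'$ give $\int\sup_{\zeta_1}|\hat\nu(\zeta_1,\zeta')|^2d\zeta'\le C\|\nu\|_2^2$. The sphere of radius $|\xi|$ is covered by $2d$ graphs of bounded slope over coordinate hyperplanes. Hence $|\xi|^{d-1}\|\hat\nu(\xi\,\cdot)\|^2_{L^2(S)}\le C\|\nu\|_2^2$. □

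For $p>2$, (2.2) involves many concentric spheres at once. In the plane, the classical proof can be adapted to this situation.

**Lemma 2.3.** *If $d=2$, $4<q\le6$ and $1/p'=3/q$, then $(p,q,2/q)$ is admissible.*

*Proof.* Write $a(\theta)=(\cos\theta,\sin\theta)$. By (2.1) and duality it suffices to prove that
$$U(x)=\iint\hat\psi(-\xi)\,e^{-i\xi a(\theta)\cdot x}H(\theta,\xi)\,d\theta\,d\xi$$
satisfies $\|U\|_q\le C\lambda^{-2/q}\|\psi\|_2\|w\|_p$, where $w(\theta)=\|H(\theta,\cdot)\|_2$. After splitting $H$, we may assume that $\xi$ has one sign and that $\theta$ lies in an interval of length one. Then $U^2=2\iint\hat\psi(-\xi)\hat\psi(-\eta)V_{\xi,\eta}\,d\xi\,d\eta$ with
$$V_{\xi,\eta}(x)=\iint_{\theta>\theta'}e^{-i(\xi a(\theta)+\eta a(\theta'))\cdot x}H(\theta,\xi)H(\theta',\eta)\,d\theta\,d\theta' .$$
On this domain, $(\theta,\theta')\mapsto\xi a(\theta)+\eta a(\theta')$ is injective, with Jacobian of modulus at least $c\lambda^2|\theta-\theta'|$. Put $u=(q/2)'\in(1,2)$. The Hausdorff–Young inequality yields
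$$\|V_{\xi,\eta}\|_{q/2}\le C\lambda^{-4/q}\Big(\iint|H(\theta,\xi)H(\theta',\eta)|^u\,|\theta-\theta'|^{1-u}d\theta\,d\theta'\Big)^{1/u}.$$
The Cauchy–Schwarz inequality in $(\xi,\eta)$, followed by Minkowski's inequality (note $u\le2$), gives
$$\|U\|_q^2\le C\lambda^{-4/q}\|\psi\|_2^2\Big(\iint w(\theta)^uw(\theta')^u|\theta-\theta'|^{1-u}d\theta\,d\theta'\Big)^{1/u}.$$
By the Hardy–Littlewood–Sobolev inequality, the last factor is at most $C\|w\|^2_{2u/(3-u)}$, and $2u/(3-u)=p$. □

**Proposition 2.4.** *The triple $(p,q,\gamma(p,q))$ is admissible in the following cases:*

1. *$p=2$, or $q=2$, or $q\ge q_*$;*
2. *$d=2$ and $q>\min\{p,4\}$.*

*If $d=2$, then $(p,q,\gamma)$ is admissible for all $p,q$ and all $0\le\gamma<\gamma(p,q)$.*

*Proof.* In the first case $\gamma(p,q)=\gamma(2,q)$, and Lemma 2.2 applies.

In the second case, suppose first that $3/q\le1/p'$. Then $q>4$ and $\gamma(p,q)=2/q$, and we increase $p$ in Lemma 2.2 or Lemma 2.3. If $3/q>1/p'$, then $q>p$, so $(1/p,1/q)$ is a convex combination of $(1/2,1/2)$ and a point covered by Lemma 2.3. At both points, $\frac12(1/p'+1/q)$ is an admissible exponent, and we interpolate.

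If $d=2$ and $q\le\min\{p,4\}$, then $\gamma(p,q)=1/2$. The second case applies to the pair $(q,q+\varepsilon)$, and $\gamma(q,q+\varepsilon)\to1/2$ as $\varepsilon\to0$. Monotonicity in $p$ and $q$ finishes the proof. □

## 3 Convergence Results

As in [2], we obtain the coefficients from local interpolation in the parameter. Central projection of the faces of $[-1,1]^d$ divides $S$ into $2d$ pieces with coordinates $z\in[-1,1]^{d-1}$. In the coordinates $(z,b)$ we cut $P$ into a regular mesh of cubes of side $\ell\le1$, where $K_0\Delta_n\le\ell\le2K_0\Delta_n$. For a given constant $K_0$, this is possible once $\Delta_n$ is below a fixed threshold.

Let $M=r+d$, and fix a tensor grid of $M^d$ interior points in a reference cube. Interpolation by polynomials of degree less than $M$ in each variable remains uniformly bounded under small perturbations of these points. If $K_0$ is large, every cube of the mesh contains $M^d$ knots forming such a perturbation. We use only these knots.

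The piecewise interpolant has the form $Qy=\sum_jy(t_j)u_j$, where $|u_j|\le C$ and $u_j$ is supported in the cube containing $t_j$. Since $M>d$, the Bramble–Hilbert lemma gives
$$\|y-Qy\|_{L^{p'}(P)}\le C\ell^M\sum_{|\alpha|=M}\|\partial^\alpha_{z,b}\,y\|_{L^{p'}(P)} . \tag{3.1}$$
Let $T_{\sigma,n}h$ be the network (1.1) with $c_j=\int_Phu_j$. If $\Delta_n$ exceeds the threshold, we set $T_{\sigma,n}=0$; the estimate in Theorem 3.2 is then trivial.

The chain rule gives the following observation.

**(D)** A derivative of order $j$ of $F_\psi\nu$ with respect to $(z,b)$ is a finite sum of smooth functions of $z$ times $F_{\psi^{(i)}}(x^\alpha\nu)$, with $|\alpha|\le i\le j$. If only $z$-derivatives are taken, then $|\alpha|=i$.

The next lemma controls the frequencies that the knots do not resolve. It allows us to take any $m\ge1$, regardless of the dimension.

**Lemma 3.1.** *Let $(p,q,\gamma)$ be admissible, let $\psi$ have frequency $\lambda\ge1/\ell$, and let $\nu\in L^{q'}(\Omega)$. Then*
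$$\Big(\ell^d\sum_j|F_\psi\nu(t_j)|^{p'}\Big)^{1/p'}\le C(\lambda\ell)^{1/2}\ell^\gamma\|\psi\|_2\|\nu\|_{q'} . \tag{3.2}$$

*Proof.* Put $\rho=1/(\lambda\ell)\le1$. Split $\nu$ into $O(\rho^{-d})$ disjointly supported pieces, each in a ball of radius $\rho$ centred in $\Omega$. Their $L^{q'}$ norms sum to at most $C\rho^{-d/q}\|\nu\|_{q'}$. It therefore suffices to prove (3.2), with an additional factor $\rho^{d/q}$ on the right, when $\nu$ is supported in one ball $B(x_0,\rho)$.

Let $v=F_\psi(\nu(\cdot+x_0))$ and $b_j'=b_j-a_j\cdot x_0$, so that $F_\psi\nu(t_j)=v(a_j,b_j')$. Apply (2.2) to $\psi(\rho\,\cdot)$, which has frequency $1/\ell$, and to $\rho^d\nu(\rho\,\cdot+x_0)$. This gives the case $\alpha=0$ of
$$\ell^{|\alpha|}\|\partial_z^\alpha v\|_{p',2}\le C\rho^{d/q}\ell^\gamma\|\psi\|_2\|\nu\|_{q'},\qquad|\alpha|\le d. \tag{3.3}$$
The other cases follow from (D), since each $z$-derivative costs at most a factor $C\lambda\rho=C/\ell$.

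Fix a cube $\kappa$ of the mesh in $z$, and let $J_\kappa$ index the selected knots with direction in $\kappa$. Then $|J_\kappa|\le C/\ell$. As $a_j\cdot x_0$ varies by $O(\ell)$ on $J_\kappa$, an interval of length $1/\lambda\le\ell$ contains $b_j'$ for at most $C$ indices $j\in J_\kappa$. Every $w$ of frequency $\lambda$ thus satisfies
$$\sum_{j\in J_\kappa}|w(b_j')|^2\le C\big(\lambda\|w\|_2^2+\lambda^{-1}\|w'\|_2^2\big)\le C\lambda\|w\|_2^2 .$$
Sobolev's inequality on $\kappa$ gives
$$|v(a_j,b)|\le C\sum_{|\alpha|\le d}\ell^{|\alpha|+1-d}\int_\kappa|\partial_z^\alpha v(z,b)|\,dz .$$
Combining these estimates with the inequalities of Minkowski and Hölder, we obtain
$$\Big(\sum_{j\in J_\kappa}|v(a_j,b_j')|^2\Big)^{1/2}\le C\lambda^{1/2}\sum_{|\alpha|\le d}\ell^{|\alpha|}\Big(\ell^{1-d}\int_\kappa\|\partial_z^\alpha v(z,\cdot)\|_2^{p'}dz\Big)^{1/p'} .$$
Replacing the exponent $2$ on the left by $p'$ costs a factor $C\ell^{1/2-1/p'}$. Now sum the $p'$-th powers over $\kappa$ and use (3.3). □

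**Theorem 3.2.** *Let $(p,q,\gamma)$ be admissible. For arbitrary knots, $\sigma\in C^{m+s}(\mathbf R)$ and $h\in L^p(P)$,*
$$\|T_\sigma h-T_{\sigma,n}h\|_{W^{s,q}(\Omega)}\le C\Delta_n^{m+\gamma}\,\|\sigma\|_{C^{m+s}[-4,4]}\,\|h\|_{L^p(P)} . \tag{3.4}$$
*In particular, (3.4) holds for all triples listed in Proposition 2.4.*

*Proof.* Only the values of $\sigma$ on $[-3,3]$ matter. After a cutoff and a normalization, we may assume $\|\sigma\|_{H^r(\mathbf R)}\le1$. Let $|\beta|\le s$, $\psi=\sigma^{(|\beta|)}$ and $\|\nu\|_{L^{q'}(\Omega)}\le1$. Then
$$\int_\Omega\nu\,\partial^\beta(T_\sigma h-T_{\sigma,n}h)=\int_Ph\,(y-Qy),\qquad y=a^\beta F_\psi\nu .$$
So we have to show $\|y-Qy\|_{L^{p'}(P)}\le C\ell^{m+\gamma}$.

Decompose $\psi=\psi_0+\sum_{\lambda=1,2,4,\dots}\psi_\lambda$, where $\hat\psi_0$ is supported in $[-1,1]$ and $\psi_\lambda$ has frequency $\lambda$, with $\|\psi_\lambda\|_2\le C\lambda^{-m}$. The series converges uniformly because $m\ge1$. Decompose $y$ accordingly. The term $y_0$ contributes $O(\ell^M)$ by (3.1).

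For $1\le\lambda<1/\ell$, we infer from (3.1), (D) and (2.2) that
$$\|y_\lambda-Qy_\lambda\|_{L^{p'}(P)}\le C(\lambda\ell)^M\lambda^{-m-\gamma}.$$
For $\lambda\ge1/\ell$, (2.2) and Lemma 3.1 give
$$\|y_\lambda\|_{L^{p'}(P)}+\|Qy_\lambda\|_{L^{p'}(P)}\le C\ell^{m+\gamma}(\lambda\ell)^{1/2-m}.$$
Both dyadic sums are $O(\ell^{m+\gamma})$, since $M>m+\gamma$ and $m>1/2$. □

**Example 3.3.** For $p=q=2$ and any knots with $\Delta_n=O(n^{-1/d})$, the error in $H^s(\Omega)$ is
$$O\big(n^{-\frac12-\frac{2m-1}{2d}}\big).$$
Fixed knots thus beat the rate $n^{-1/2}$ for every $m\ge1$. The estimate $O(n^{-m/d})$ does so only if $2m>d$.

## 4 Lower Bounds

We construct the activation as a series of Takagi type. Let
$$\sigma_0(t)=c_0\int_{-\infty}^t(1-16u^2)_+^r\,du,$$
normalized by $\sigma_0(1/4)=1$. Define $\omega$ by
$$\omega(t)=(t(1-t))^{r+1}\quad(0\le t\le1),\qquad\omega(t+1)=-\omega(t).$$
This function is odd about every integer and even about every half-integer. Its derivatives up to order $r$ vanish at the integers.

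For $j\ge3$, let $e_j$ be the multiple of $2^{-j}$ nearest to $1/6$. Then $|e_j-1/6|=2^{-j}/3$, so $1/8\le e_j\le5/24$. We put
$$v_j(t)=j^{-2}2^{-jr}\,\omega(2^jt)\,\mathbf 1_{[-e_j,e_j]}(t),\qquad\sigma=\sigma_0+\varepsilon\sum_{j\ge3}v_j . \tag{4.1}$$
The series converges in $C^r(\mathbf R)$. Since $\sigma_0'$ is positive on $[-5/24,5/24]$, we can fix $\varepsilon>0$ so small that $\sigma$ is nondecreasing. It equals $0$ for $t\le-1/4$ and $1$ for $t\ge1/4$, and its derivative $\tau=\sigma'$ is even.

Let $N=2^k$ with $k$ large, let $\lambda=\pi N$, and set
$$V_N=\operatorname{span}\{\sigma(a\cdot x-b):\ a\in S,\ b\in N^{-1}\mathbf Z\}.$$
Note that $V_N$ contains neurons in all directions.

**Lemma 4.1.** *For large $k$ we have $\hat\tau(\lambda)\ge ck^{-2}N^{1-r}$.*

*Proof.* Integration by parts gives
$$\hat\tau(\lambda)=O(N^{-r})+\varepsilon\lambda\sum_jI_j,\qquad I_j=\int v_j(t)\sin\lambda t\,dt,$$
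where the first term comes from $\sigma_0$. For $j<k$, the integrand is odd about the midpoint of each dyadic interval of length $2^{-j}$, so $I_j=0$.

For $j>k$, the same holds for each dyadic interval of length $1/N$ contained in $[-e_j,e_j]$. Only two incomplete intervals remain, and hence $\sum_{j>k}|I_j|\le Ck^{-2}N^{-r-1}$. Finally,
$$I_k=2e_kk^{-2}N^{-r}\int_0^1\omega(u)\sin\pi u\,du\ge ck^{-2}N^{-r}.\qquad\square$$

For a functional $\Lambda$ on $W^{s,q}(\Omega)$, let $y_\Lambda(a,b)$ be its value at the neuron $\sigma(a\cdot x-b)$. If $\Lambda\ne0$ vanishes on $V_N$, then
$$\inf_{g\in V_N}\|T_\sigma h-g\|_{W^{s,q}(\Omega)}\ge\frac1{\|\Lambda\|}\Big|\int_Ph\,y_\Lambda\Big| . \tag{4.2}$$
For each of the three exponents $\gamma$ in (1.3), we will find such a functional with
$$\|y_\Lambda\|_{L^{p'}(P)}\ge c\,k^{-4}N^{-m-\gamma}\,\|\Lambda\| . \tag{4.3}$$
All three are integrals against real test functions that do not depend on $p$ and $q$.

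**Lemma 4.2 (Focus).** *For large $k$ there is a functional $\Lambda\neq0$ that vanishes on $V_N$ and satisfies (4.3) with $\gamma=d/q$.*

*Proof.* Choose a smooth radial $\nu_0$, compactly supported in $0<|x|<1/6$, such that $\nu=(\nabla^2)^s\nu_0$ satisfies
$$\int\nu(x)|x|^j\,dx=0\quad(0\le j\le2r+2),\qquad\int\nu(x)\cos\pi x_1\,dx=1 . \tag{4.4}$$
To see that this is possible, regard these integrals as functionals of $\nu_0$. The first ones are represented by multiples of $|x|^{j-2s}$. The last is represented by a nonzero multiple of the spherical mean of $\cos\pi x_1$. This mean is a nonterminating power series in $|x|$, so it is not in the span of the others.

Put $\Lambda g=\int\nu(x)g(x/N)\,dx$. Moving $s$ derivatives onto $g$ shows that $\|\Lambda\|\le CN^{d/q-s}$.

Let $b\in N^{-1}\mathbf Z$ and $|u|<1/6$. The functions $\sigma_0(u/N-b)$ and $v_j(u/N-b)$, $j\le k$, are polynomials of degree at most $2r+2$ on each side of $u=0$. For $j>k$, the distance from $\pm e_j$ to $N^{-1}\mathbf Z$ is at least $\frac1{3N}-\frac1{6N}=\frac1{6N}$. Hence $v_j(u/N-b)$ is odd in $u$. The even part of $\sigma(u/N-b)$ is therefore a polynomial in $|u|$ of degree at most $2r+2$. Since $\nu$ is radial, (4.4) shows that $\Lambda$ vanishes on $V_N$.

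The function $y=y_\Lambda$ does not depend on $a$, and it vanishes for $|b|\ge1$. From $y'(b)=-\int\nu(x)\tau(b-x_1/N)\,dx$ and Lemma 4.1 we get
$$\|y\|_{L^1(-2,2)}\ge|\hat y(\lambda)|=\hat\tau(\lambda)/\lambda\ge ck^{-2}N^{-r}.$$
This implies (4.3). □

The other two functionals exploit the fact that the frequencies $\xi$ and $\xi-2\lambda$ cannot be distinguished on $N^{-1}\mathbf Z$.

**Lemma 4.3 (Spherical Wave and Beam).** *For large $k$ there are nonzero functionals that vanish on $V_N$ and satisfy (4.3) with $\gamma=\frac{d-1}2$ and with $\gamma=\frac{d-1}2\big(\frac1{p'}+\frac1q\big)$, respectively.*

*Proof.* We take $L=2s+2$ for the first functional and $L=N/2$ for the second. In both cases $L$ is even and $2s+2\le L\le N/2$.

*Step 1: Construction.* Fix a real even $\chi\in C_c^\infty(-\frac14,\frac14)$ with integral one, and put
$$A(\eta)=\hat\chi(\eta)\cos^L\frac{\eta}{2N},$$
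$$\Theta(\xi)=\xi\,\big[A(\xi-\lambda)\hat\tau(\xi-2\lambda)-A(\xi+\lambda)\hat\tau(\xi+2\lambda)\big].$$
The function $A$ is the Fourier transform of a smooth function supported in $[-\frac12,\frac12]$, and it has zeros of order at least $L$ at $\pm\lambda$. Consequently $\Theta$ is real and even, vanishes to order at least $L$ at the origin, and is the transform of a smooth function supported in $[-\frac34,\frac34]$.

It follows that $\Phi(\xi)=\xi^{-L}\Theta(\xi)$ is even, entire, rapidly decreasing on $\mathbf R$, and bounded by a multiple of $e^{3|\operatorname{Im}\xi|/4}$. For $\zeta\in\mathbf C^d$ we have $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. By the Paley–Wiener theorem, $\Phi(|\zeta|)=\hat\mu(\zeta)$ for a real smooth $\mu$ supported in $|x|\le3/4$. Define
$$\nu=\partial_1^{L-s}\mu,\qquad\Lambda g=\int g\,\partial_1^L\mu=(-1)^s\int\nu\,\partial_1^sg .$$
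Then $\|\Lambda\|\le\|\nu\|_{q'}$.

*Step 2: The function $y=y_\Lambda$.* Since $\Lambda$ annihilates constants, $y$ vanishes for $|b|\ge1$. Transforming $\partial_by$ with respect to $b$ gives
$$i\xi\,\hat y(a,\xi)=-i^La_1^L\,\hat\tau(\xi)\Theta(\xi).$$
Define $G$ by $\hat G(\eta)=A(\eta)\hat\tau(\eta+\lambda)\hat\tau(\eta-\lambda)$. Then $\hat\tau(\xi)\Theta(\xi)=\xi\,[\hat G(\xi-\lambda)-\hat G(\xi+\lambda)]$, and therefore
$$y(a,b)=-2i^L\,a_1^L\,\sin(\pi Nb)\,G(b).$$
In particular, $\Lambda$ vanishes on $V_N$.

Moreover, $\hat G(0)=\hat\tau(\lambda)^2$, whereas $\hat G(2\lambda)$ decays faster than any power of $N$. Lemma 4.1 yields
$$\|y(a,\cdot)\|_{L^1(-2,2)}\ge|\hat y(a,\lambda)|\ge c\,a_1^L\,k^{-4}N^{2-2r}. \tag{4.5}$$

*Step 3: Bounds for $\Theta$.* All derivatives of $\cos^L(\eta/2N)$ are bounded by one, so the Schwartz seminorms of $A$ are bounded independently of $N$. Since $\tau\in C_c^{r-1}$, we also have $|\hat\tau^{(j)}(\xi)|\le C_j\langle\xi\rangle^{1-r}$. We claim that, for fixed nonnegative integers $j,l,K$ with $j+l\le L$,
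$$|\Theta^{(j)}(\xi)|\le CN^{2-r}(\xi/N)^l\langle\xi-\lambda\rangle^{-K},\qquad\xi\ge0 . \tag{4.6}$$
For $l=0$, this follows from $\langle\xi\rangle\le CN\langle\xi-\lambda\rangle$ and $N\le C\langle\xi-\lambda\rangle\langle\xi-2\lambda\rangle$. For $l>0$ and $\xi\ge1$, use the case $l=0$ with $K+l$ in place of $K$. For $\xi\le1$, use in addition Taylor's formula at the origin.

We abbreviate $B=N^{2-r-s}$, so that $N^{2-2r}/B=N^{-m}$.

*Step 4: The case $L=2s+2$.* By (4.6),
$$|\hat\nu(\xi a)|\le\xi^{-s}|\Theta(\xi)|\le CB\langle\xi-\lambda\rangle^{-K}.$$
Hence $\|\nu\|_{q'}\le C\|\nu\|_2\le CBN^{(d-1)/2}$. Together with (4.5), this proves the first assertion.

*Step 5: The case $L=N/2$.* We show that $\nu$ is concentrated in a tube of radius $N^{-1/2}$ about the $x_1$-axis. Let $D=\xi^{-1}d/d\xi$, and write $x=(x_1,x')$, $\zeta=(\zeta_1,\zeta')$, $a=(a_1,a')$. For $|\alpha|\le d$,
$$\partial_{\zeta'}^\alpha\Phi(|\zeta|)=\sum_{|\alpha|/2\le j\le|\alpha|}P_{\alpha,j}(\zeta')\,(D^j\Phi)(|\zeta|),$$
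with fixed homogeneous polynomials $P_{\alpha,j}$ of degree $2j-|\alpha|$. By (4.6),
$$\xi^{L-s}|D^j\Phi(\xi)|\le C\sum_{l=0}^jN^{j-l}\xi^{-s-2j+l}|\Theta^{(l)}(\xi)|\le CBN^{-j}\langle\xi-\lambda\rangle^{-K}.$$
We have $\hat\nu(\zeta)=(i\zeta_1)^{L-s}\Phi(|\zeta|)$ and $|a_1|^{L-s}\le e^{-N|a'|^2/8}$. Absorbing powers of $\xi/N$ by increasing $K$ above, we obtain
$$|\partial_{\zeta'}^\alpha\hat\nu(\xi a)|\le CBN^{-|\alpha|/2}\,(1+\sqrt N|a'|)^{d}\,e^{-N|a'|^2/8}\,\langle\xi-\lambda\rangle^{-K}.$$
Integration in polar coordinates and Plancherel's theorem give
$$\|(1+\sqrt N|x'|)^d\,\nu\|_2\le CBN^{(d-1)/4}.$$
For $1/u=1/2-1/q$, the weight $(1+\sqrt N|x'|)^{-d}$ has norm at most $CN^{-(d-1)/(2u)}$ in $L^u(\Omega)$. Hölder's inequality now shows
$$\|\nu\|_{q'}\le CBN^{(d-1)/(2q)}.$$

On the other hand, $a_1^L\ge c$ on the cap $|a'|\le N^{-1/2}$. So (4.5) yields
$$\|y\|_{L^{p'}(P)}\ge ck^{-4}N^{2-2r-(d-1)/(2p')}.$$
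The last two estimates prove the second assertion. □

**Theorem 4.4.** *Let $\sigma\in C^{m+s}(\mathbf R)$ be the sigmoid (4.1), and let $2\le p\le\infty$. There is an $h\in L^p(P)$ such that $f=T_\sigma h$ satisfies*
$$\inf_{g\in V_N}\|f-g\|_{W^{s,q}(\Omega)}\ge c\,(\log N)^{-8}\,N^{-m-\gamma(p,q)} \tag{4.7}$$
*for every $q\in[2,\infty]$ and all sufficiently large $N=2^k$.*

*Proof.* For large $k$, let $y_{k,1},y_{k,2},y_{k,3}$ be the functions $y_\Lambda$ from Lemmas 4.2 and 4.3. Choose real $h_{k,i}$ of norm one in $L^p(P)$ with $\int_Ph_{k,i}y_{k,i}=\|y_{k,i}\|_{p'}$. Put
$$h=\sum_{k,i}k^{-2}U_{k,i}\,h_{k,i},$$
where the $U_{k,i}$ are independent and uniformly distributed on $[-1,1]$. The series converges in $L^p(P)$.

Conditionally on all variables except $U_{k,i}$, the number $\int_Phy_{k,i}$ is uniformly distributed on an interval of length $2k^{-2}\|y_{k,i}\|_{p'}$. Its modulus is therefore smaller than $k^{-4}\|y_{k,i}\|_{p'}$ with probability at most $k^{-2}$. By the Borel–Cantelli lemma, this almost surely happens for only finitely many $(k,i)$. For any such $h$, (4.2) and (4.3) give (4.7). □

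There are sets of $n\sim N^d$ knots with biases in $N^{-1}\mathbf Z$ and $\Delta_n\sim1/N$. Hence the exponent in (3.4) can never exceed $m+\gamma(p,q)$, however the coefficients are chosen. This value is attained in both cases of Proposition 2.4. For $d=2$ it is the supremum of the valid exponents for all $p,q$.

**Example 4.5.** By [12], if a dictionary in a Banach space of type 2 is a $C^m$ image of a compact $d$-dimensional manifold, then elements of its closed absolutely convex hull have $n$-term error $O(n^{-1/2-m/d})$. This applies to the function $f$ of Theorem 4.4 in $W^{s,q}(\Omega)$ for $q<\infty$.

Take $p=2$ and $n\sim N^d$. Up to logarithms, training all parameters then improves on the grid by at least the factor $n^{1/2-\gamma(2,q)/d}$. This exponent equals $1/(2d)$ for $q=2$ and tends to $1/2$ as $q\to\infty$. Training only the directions, or adding arbitrarily many of them, gains at most a logarithmic factor.

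Finally, we show that restriction estimates are necessary for bounds of the form (3.4).

**Proposition 4.6.** *Let $s=0$. Suppose that, for some $m,p,q,\gamma$, the error of best approximation by (1.1) is bounded by the right-hand side of (3.4), for all $\sigma\in C^m(\mathbf R)$, all $h\in L^p(P)$ and all knots. Then*
$$\Big\|\int_Se^{i\lambda a\cdot x}w(a)\,da\Big\|_{L^q(\Omega)}\le C\lambda^{-\gamma}\|w\|_{L^p(S)},\qquad\lambda=\pi N,\quad N=1,2,\dots \tag{4.8}$$

*Proof.* We may assume that $w$ is real. Take knots with biases in $N^{-1}\mathbf Z$ and $\Delta_n\sim1/N$, and let $h(a,b)=w(a)\sin\lambda b$. For the activation $\cos\lambda t$, all networks are even in $x$, while the target $f=2\int_S\sin(\lambda a\cdot x)w(a)\,da$ is odd. The error is thus at least $\|f\|_{L^q(\Omega)}$, and by hypothesis it is at most $CN^{-m-\gamma}\lambda^m\|w\|_p$.

For the activation $\sin\lambda t$, the parities are exchanged and $f=-2\int_S\cos(\lambda a\cdot x)w(a)\,da$. The two bounds together give (4.8). □

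For $q>2d/(d-1)$ we have $\gamma(\infty,q)=d/q$. With this exponent, rescaling (4.8) and letting $N\to\infty$ shows that $w\mapsto\int_Se^{ia\cdot x}w(a)\,da$ is bounded from $L^\infty(S)$ to $L^q(\mathbf R^d)$. That assertion, for all such $q$, is Stein's restriction conjecture (cf. [14]). A proof for $d=3$ has been announced in [10].

## 5 Noisy Data

Theorem 4.4 bounds the distance from $f$ to the whole space $V_N$. It therefore limits every training procedure that keeps the biases on the grid, with exact or with noisy data. In $H^s(\Omega)$, its exponent is attained by the following stable procedure, an instance of the classical method of quasi-solutions.

**Corollary 5.1.** *Let $\sigma\in C^{m+s}(\mathbf R)$, $f=T_\sigma h$ with $\|h\|_{L^2(P)}\le1$, and $\|f-f^\delta\|_{L^2(\Omega)}\le\delta$. Let $f_n^\delta$ be the $L^2(\Omega)$-projection of $f^\delta$ onto the compact convex set $\{T_{\sigma,n}\tilde h:\|\tilde h\|_{L^2(P)}\le1\}$. With $R=m+s+\frac{d-1}2$,*
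$$\|f-f_n^\delta\|_{H^s(\Omega)}\le C_\sigma\big(\Delta_n^{m+\frac{d-1}2}+\delta^{1-\frac sR}\big).$$

*Proof.* Constants may now depend on $\sigma$. Write $f_n^\delta=T_{\sigma,n}\tilde h$ and $e=T_\sigma(h-\tilde h)$. Theorem 3.2, with $(r,0)$ in place of $(m,s)$, and the minimality of $f_n^\delta$ give $\|e\|_2\le2\delta+C\Delta_n^R$.

Cut off $\sigma$ and decompose it dyadically as before. By Lemma 2.2 and duality, the part of $e$ coming from frequency $\lambda$ has $H^j(\Omega)$ norm at most $C\lambda^{j-R}$ for $0\le j\le M$. Split $e$ at a frequency $\lambda_0\ge1$, and apply the inequality
$$\|v\|_{H^s}\le C\big(\lambda_0^s\|v\|_2+\lambda_0^{s-M}\|v\|_{H^M}\big)$$
to the low part. Since $s<R<M$, we obtain $\|e\|_{H^s}\le C(\lambda_0^s\|e\|_2+\lambda_0^{s-R})$. As $\|e\|_2\le C$, optimizing over $\lambda_0$ gives $\|e\|_{H^s}\le C\|e\|_2^{1-s/R}$. It remains to estimate $T_\sigma\tilde h-T_{\sigma,n}\tilde h$ by Theorem 3.2. □

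## 6 Extensions

For $d\ge3$, $p>2$ and $2<q<q_*$, we have proved the lower bound but no matching upper bound. We expect $\gamma(p,q)$ to be the correct exponent there as well. By Proposition 4.6, a proof would contain a restriction theorem. We do not know whether restriction estimates for a single sphere imply (2.2) when $p>2$.

Our optimality statements concern estimates that use only the fill distance and finitely many derivatives of the activation. Particular activations, such as analytic ones, admit faster rates. Knots whose biases avoid a regular grid may do so too, and it would be interesting to find an explicit geometric condition that excludes both mechanisms of Section 4.
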